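# STEERING A VISCOUS INCOMPRESSIBLE FLUID THROUGH ITS TEMPERATURE-DEPENDENT VISCOSITY: A SHARP DICHOTOMY FOR THE GENERALIZED BOUSSINESQ MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which velocity and temperature histories are $L^2$-limits of strong solutions of the generalized Boussinesq model, in a bounded domain of dimension two or three with no-slip walls. The only control is a distributed heat source of arbitrary size and sign. The viscosity $\nu(\theta)$ is $C^1$ and has a positive lower bound. If $\nu(\theta)\le C(1+\theta^2)$, every limit still solves the momentum equation. For every other law, including that of Arrhenius, the limits are exactly the pairs that satisfy the energy inequality. No smallness of the data is assumed, and buoyancy is not needed. For bounded laws with a sufficiently wide range and without buoyancy, we also obtain approximate tracking of the velocity, by weak solutions, with a source supported in an arbitrary open set. This uses a unique continuation theorem for bounded solutions of the heat equation with a divergence-free drift in $L^2_tL^6_x$.

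**Key words.** Boussinesq model, temperature-dependent viscosity, controllability, optimal control, energy inequality, unique continuation.

**AMS subject classifications.** 93B05, 76D55, 49J45, 35B60

## 1. Introduction

This work deals with the control, by heating and cooling, of an incompressible fluid whose viscosity depends on the temperature. Informally, we ask which motions the fluid can be made to follow.

Let $\Omega\subset\mathbb R^N$, $N=2$ or $3$, be a bounded domain, let $0<T<\infty$, and put $Q=(0,T)\times\Omega$. The velocity $u$, the pressure $p$ and the temperature $\theta$ satisfy

$$
\begin{cases}
u_t-\operatorname{div}\big(\nu(\theta)(\nabla u+\kappa\nabla u^{\top})\big)+u\cdot\nabla u+\nabla p=\alpha\theta g+h,\qquad \operatorname{div}u=0,\\
\theta_t-k\Delta\theta+u\cdot\nabla\theta=f+v\quad\text{in }Q,\\
u=0,\quad\theta=0\quad\text{on }(0,T)\times\partial\Omega,\\
u(0)=u_0,\quad\theta(0)=\theta_0 .
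\end{cases}\tag{1.1}
$$

Here $v$ is the control, $g$ is the gravitational field, and $h,f$ are given. The choice $\kappa=1$ gives the Newtonian stress, and $\kappa=0$ gives the model of [1, 12]. We treat both.

Boldrini, Fernández-Cara and Rojas-Medar [1] considered the minimization of

$$
J_\mu=\frac{\alpha_1}2\int_0^T\!\!\int_{\omega_u}|u-u_d|^2+\frac{\alpha_2}2\int_0^T\!\!\int_{\omega_\theta}|\theta-\theta_d|^2+\frac\mu2\int_Q|v|^2,\tag{1.2}
$$

where $\omega_u,\omega_\theta\subset\Omega$ and $u_d,\theta_d$ are square integrable targets. For bounded $\nu$, and for small data and controls or a short time, they found optimal controls and optimality conditions. This leaves open how close to $(u_d,\theta_d)$ the fluid can be brought at all, and how the answer depends on $\nu$. To decide it, one needs the closure of the set of controlled states in the topology of (1.2).

Our first objective is to show that, for $C^1$ laws with a positive lower bound and for unconstrained sources, this closure is governed by the condition

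$$
\sup_s\frac{\nu(s)}{1+s^2}=+\infty .\tag{1.3}
$$

If (1.3) fails, every limit of controlled states solves the momentum equation (Theorem 3.1). If (1.3) holds, **a pair is such a limit if and only if it satisfies the energy inequality** (Theorem 4.1). The approximating solutions are strong on all of $[0,T]$, also for large data in dimension three. Condition (1.3) holds for the Arrhenius and Vogel–Fulcher laws of liquids,

$$
\nu(s)=\nu_0\exp\frac{B}{s-s_*},\qquad s>s_*,\quad B>0>s_* .\tag{1.4}
$$

Two consequences illustrate the result. If (1.3) holds and no body force acts, the velocities reachable at time $T$ are dense in an explicit ball of the energy space. For the laws (1.4) under constant nonzero gravity with $\alpha>0$, every solenoidal velocity history can be tracked in $L^2(Q)$.

Our second objective is to localize the source. For bounded laws whose range is wide enough, and without buoyancy, we show that the velocity of a weak solution can be steered from an arbitrarily small open set (Theorem 5.1).

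The idea behind the main theorem is the following. By raising the viscosity everywhere except in thin films and small pockets, one turns the fluid for an instant into a system of rigid blocks. Incompressibility forbids the blocks to separate or overlap. We arrange them so that only one collective motion remains, and this motion can approximate any solenoidal field. Such a freezing acts on the velocity as a projection of rank one. Many projections onto slowly turning lines rotate the velocity with almost no loss of energy. Since the viscosity $\nu(s)$ is needed only for a time of order $1/\nu(s)$, a freezing contributes about $s^2/\nu(s)$ to $\|\theta\|^2_{L^2(Q)}$. This explains (1.3).

Let us comment on earlier work. Local controllability of the classical Boussinesq system with few controls goes back to Fernández-Cara, Guerrero, Imanuvilov and Puel [6]. Global results were proved by Chaves-Silva *et al.* [4] under Navier conditions, and by Nersesyan and Rissel [16] on the two-dimensional torus with a temperature control only. Huang, Liu and Zhuo [8] recently obtained global controllability of the no-slip Navier–Stokes equations by localized forces. Approximate tracking for the forced Euler equations appears in Koike *et al.* [11]. In these works the fluid is pushed by a force, by buoyancy or through the boundary. We know of no earlier global controllability result in which the control acts through the viscosity. Briane [2] studies when a given planar strain field is a stationary Stokes flow for some viscosity.

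Several ingredients have antecedents. High contrast is known to produce very general effective energies in compressible elasticity; see Milton and Cherkaev [14] and Camar-Eddine and Seppecher [3]. Rigid bodies are obtained as limits of large viscosity in [19]. The planar core of Lemma 4.4 is in the spirit of Maxwell's reciprocal figures [13]. Turning a vector by repeated projections is an idea of von Neumann [17]. Runge theorems for parabolic equations are due to Jones [9] and to Enciso, García-Ferrero and Peralta-Salas [5]. Koch and Tataru [10] prove strong unique continuation under an $L^{N+2}$ condition on the drift, which three-dimensional Leray–Hopf velocities are not known to satisfy. We use their basic $L^2$ Carleman identity, and their device of adapting the convexity of the weight to the coefficients.

The last section contains an extension and lists what remains open.

## 2. Preliminaries and Hypotheses

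We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2$ in space, and $\|\cdot\|_p$ for the norm of $L^p$. Let $\mathcal V$ be the space of solenoidal fields in $C_c^\infty(\Omega)$, and let $H$ and $V$ be its closures in $L^2$ and $H_0^1$. We set $\|u\|_V=\|\nabla u\|$. Elements of $H$ are extended by zero, and are then solenoidal in $\mathbb R^N$. The projection onto $H$ is $P$. The Stokes operator $A=-P\Delta$ has first eigenvalue $\lambda_1$, with a normalized eigenfunction $\varphi_1$.

As in [1], we use the spaces

$$
\begin{aligned}
W_u&=\{u\in L^\infty(0,T;V)\cap L^2(0,T;H^2):\ u_t\in L^2(Q)\},\\
W_c&=L^\infty(0,T;L^2)\cap L^2(0,T;H^1),\\
W_\theta&=\{\theta\in L^\infty(0,T;H^2\cap H_0^1)\cap L^2(0,T;H^3):\ \theta_t\in W_c\}.
\end{aligned}
$$

Put $\mathcal Du=\nabla u$ if $\kappa=0$, and $\mathcal Du=(\nabla u+\nabla u^\top)/\sqrt2$ if $\kappa=1$. Then

$$
\|\mathcal Du\|^2=\|\nabla u\|^2+\kappa\|\operatorname{div}u\|^2\qquad\text{for }u\in H^1_0.\tag{2.1}
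$$

A *viscosity field* is a function $a\in L^\infty(\Omega)$ with positive essential infimum. We write $d_a(u,z)=\int_\Omega a\,\mathcal Du:\mathcal Dz$ and $d_a(u)=d_a(u,u)$. This form, with domain $V$, defines a self-adjoint operator $A_a$ in $H$. The spectral theorem gives

$$
d_a(e^{-tA_a}y)\le t^{-1}\|y\|^2,\qquad \|e^{-A_a}z-z\|^2\le d_a(z).\tag{2.2}
$$

We shall often solve the momentum equation with a prescribed bounded viscosity $a(t,x)\ge\nu_0>0$ and a force $F\in L^2(Q)$:

$$
u_t+A_{a(t)}u+P(u\cdot\nabla u)=PF.\tag{2.3}
$$

A solution is *strong* if it has the regularity of $W_u$. It is *weak* if it belongs to $C_w([0,T];H)\cap L^2(0,T;V)$ and satisfies the energy inequality between $0$ and every $t$.

The following estimate is Lemma 3.4 of Lorca and Boldrini [12].

**Proposition 2.1.** *Let $u\in V\cap H^2$ and $-\Delta u=Au+\nabla q$, with $\int_\Omega q=0$. For every $\varepsilon>0$ one has $\|q\|\le C_\varepsilon\|\nabla u\|+\varepsilon\|Au\|$.*

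**Proposition 2.2.** *(i) Let $a\in L^\infty(0,T;W^{1,4})$. For a datum in $V$, (2.3) has a unique local strong solution. A lower bound for its lifetime, and a bound for its $W_u$-norm during that time, depend only on $\Omega,\nu_0$ and bounds for the norms of $a$, $F$ and the datum. It continues as long as $\|\nabla u\|$ stays bounded, and*

$$
\frac d{dt}\|\nabla u\|^2+\nu_0\|Au\|^2\le C(1+\|\nabla u\|^4)\|\nabla u\|^2+C\|F\|^2,\tag{2.4}
$$

*where $C$ depends only on $\Omega$, $\nu_0$ and the norm of $a$.*

*(ii) Let $u$ be a weak solution for $(a,F)$ and $\bar u$ a strong solution for $(\bar a,\bar F)$, with the same datum. Then*

$$
\sup_t\|u-\bar u\|^2+\int_0^T\|\nabla(u-\bar u)\|^2\le C\big(\|(a-\bar a)\mathcal D\bar u\|^2_{L^2(Q)}+\|F-\bar F\|^2_{L^2(Q)}\big),\tag{2.5}
$$

*where $C$ depends only on $\Omega,T,\nu_0,\bar u$. The same holds on each interval $[0,T']\subset[0,T]$.*

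*Proof.* For (i) we follow [12] and test the spectral Galerkin equations with $Au$. We have
$$\operatorname{div}\big(a(\nabla u+\kappa\nabla u^\top)\big)=a\Delta u+(\nabla u+\kappa\nabla u^\top)\nabla a,\qquad (a\nabla q,Au)=-(q\nabla a,Au).$$
Hence
$$(A_au,Au)\ge\nu_0\|Au\|^2-C\|\nabla a\|_4(\|q\|_4+\|\nabla u\|_4)\|Au\|.$$
By interpolation and Proposition 2.1, $\|q\|_4+\|\nabla u\|_4\le\varepsilon\|Au\|+C_\varepsilon\|\nabla u\|$. The usual bound for the convective term gives (2.4), and (i) follows in the standard way.

For (ii), the weak–strong argument [20] gives, for $U=u-\bar u$,
$$\tfrac12\|U(t)\|^2+\int_0^td_a(U)\le\int_0^t\big[((\bar a-a)\mathcal D\bar u,\mathcal DU)+(F-\bar F,U)-(U\cdot\nabla\bar u,U)\big].$$
The last term is at most $C\|\nabla\bar u\|\|U\|^{1/2}\|\nabla U\|^{3/2}$, and we conclude by the inequalities of Young and Gronwall. □

**Proposition 2.3.** *Let $a_n\ge\nu_0$ be bounded in $L^\infty(0,T;W^{1,4})$, with $a_n\to a$ a.e., and let $F_n\to F$ in $L^2(Q)$. Suppose that (2.3) has a solution $u\in W_u$. Then for large $n$ the problem with $(a_n,F_n)$ and the same datum has a solution $u_n\in W_u$, and $u_n\to u$ in $C([0,T];H)$.*

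*Proof.* With $C$ from (2.4), put
$$R_0^2=\Big(\|\nabla u(0)\|^2+C\sup_n\|F_n\|^2_{L^2(Q)}\Big)\exp\Big(C\Big(T+1+8\int_0^T\|\nabla u\|^4\Big)\Big).$$
On an interval $[0,t]$ where $\|\nabla u_n\|\le R_0+1$, we have
$$\int_0^t\|\nabla u_n\|^4\le8\int_0^T\|\nabla u\|^4+C'\int_0^t\|\nabla(u_n-u)\|^2 .$$
By (2.5), the last term is less than $1$ for large $n$, uniformly in $t$. Then (2.4) gives $\|\nabla u_n\|\le R_0$ on $[0,t]$. So $u_n$ is global, and (2.5) gives the convergence. □

**Proposition 2.4.** *Let $a_n\to a$ a.e. be viscosity fields with common positive lower and upper bounds, and let $y_0\in V$. Then $e^{-tA_{a_n}}y_0\to e^{-tA_a}y_0$ in $V$, uniformly on bounded time intervals.*

*Proof.* Call these functions $y_n$ and $y$. The linear version of (2.5) gives convergence in $C([0,\tau];H)\cap L^2(0,\tau;V)$ for every $\tau$. The nonincreasing functions $d_{a_n}(y_n(t))$ therefore converge to the continuous function $d_a(y(t))$ in $L^1_{loc}$, and also at $t=0$. Hence they converge locally uniformly. If $t_n\to t$, then $y_n(t_n)\rightharpoonup y(t)$ in $V$. Expanding the square shows that $d_{a_n}(y_n(t_n)-y(t))\to0$. □

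### 2.1. Technical Hypotheses

- $(H_1)$ $\Omega\subset\mathbb R^N$, $N=2$ or $3$, is bounded, connected and of class $C^4$.
- $(H_2)$ $k>0$, $\alpha\ge0$ and $\kappa\in\{0,1\}$.
- $(H_3)$ $I$ is an open interval containing $0$, $\nu\in C^1(I)$, and $\nu_0:=\inf_I\nu>0$.
- $(H_4)$ $g\in L^\infty(0,T;L^3)$, $h\in L^2(Q)$ and $f\in W_c$.
- $(H_5)$ $u_0\in V$, $\theta_0\in H^2\cap H_0^1$ and $\theta_0(\overline\Omega)\subset I$.

The supremum in (1.3) is taken over $I$.

## 3. Setting of the Problem and Necessary Conditions

A triple $(u,\theta,v)\in W_u\times W_\theta\times W_c$ is *admissible* if it solves (1.1) and $\theta$ takes its values in a compact subset of $I$. We work in the metric space
$$\mathcal X=\{(w,\vartheta,w_T)\in L^2(0,T;H)\times L^2(Q)\times H:\ \vartheta\in I\text{ a.e.}\}.$$
Our object is the closure $\overline{\mathcal R}$, in $\mathcal X$, of
$$\mathcal R=\{(u,\theta,u(T)):\ (u,\theta,v)\text{ is admissible for some }v\}.$$

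Let $\mathcal E$ be the set of $(w,\vartheta,w_T)\in\mathcal X$ such that $w\in L^\infty(0,T;H)\cap L^2(0,T;V)$, $\nu(\vartheta)|\mathcal Dw|^2\in L^1(Q)$, and

$$
\frac12\|w(t)\|^2+\int_s^t\!\!\int_\Omega\nu(\vartheta)|\mathcal Dw|^2\le\frac12\|w(s)\|^2+\int_s^t(h+\alpha\vartheta g,w).\tag{3.1}
$$

This inequality is required for all $s<t$ in a subset of $[0,T]$ of full measure containing $0$ and $T$, with the conventions $w(0):=u_0$ and $w(T):=w_T$. No continuity in time is imposed on $w$, and $u_0,w_T$ enter only through their norms.

**Theorem 3.1.** *Under $(H_1)$–$(H_5)$, $\overline{\mathcal R}\subset\mathcal E$. If (1.3) fails, every $(w,\vartheta,w_T)\in\overline{\mathcal R}$ also satisfies*

$$
\int_Q\big(-w\cdot\phi_t+\nu(\vartheta)\mathcal Dw:\mathcal D\phi-w\otimes w:\nabla\phi\big)=(u_0,\phi(0))+\int_Q(h+\alpha\vartheta g)\cdot\phi\tag{3.2}
$$

*for all solenoidal $\phi\in C_c^\infty([0,T)\times\Omega)$. In that case $\overline{\mathcal R}\ne\mathcal E$ whenever $u_0\neq0$.*

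*Proof.* Let $(u_n,\theta_n,u_n(T))\in\mathcal R$ converge to $(w,\vartheta,w_T)$. We have $|(\theta_ng,u_n)|\le C\|\theta_n\|\|\nabla u_n\|$. The energy identity therefore bounds $u_n$ in $L^\infty(0,T;H)\cap L^2(0,T;V)$, and $\nu(\theta_n)^{1/2}\mathcal Du_n$ in $L^2(Q)$. Along a subsequence, $\theta_n\to\vartheta$ a.e. and $u_n(t)\to w(t)$ in $H$ for a.e. $t$. Egorov's theorem identifies the weak limit:
$$\nu(\theta_n)^{1/2}\mathcal Du_n\rightharpoonup\nu(\vartheta)^{1/2}\mathcal Dw\quad\text{in }L^2(Q).$$
Also $g\cdot u_n\rightharpoonup g\cdot w$ in $L^2(Q)$. Lower semicontinuity now gives (3.1).

If $\nu(s)\le C(1+s^2)$, then $\nu(\theta_n)^{1/2}\to\nu(\vartheta)^{1/2}$ strongly in $L^2(Q)$ by Vitali's theorem. Thus $\nu(\theta_n)\mathcal Du_n\rightharpoonup\nu(\vartheta)\mathcal Dw$ in $L^1(Q)$, and (3.2) follows. Finally, $(0,0,0)$ belongs to $\mathcal E$ and violates (3.2) if $u_0\ne0$. □

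## 4. Characterization of the Attainable Motions

We can now state the main theorem.

**Theorem 4.1.** *Assume $(H_1)$–$(H_5)$ and (1.3). Then $\overline{\mathcal R}=\mathcal E$.*

**Corollary 4.2.** *Under the same hypotheses, the following hold.*

*(a) Admissible triples exist. As $\mu\to0^+$, the infimum of $J_\mu$ over them tends to the infimum of $J_0$ over $\mathcal E$.*

*(b) If $h=0$ and $\alpha g=0$, the closure in $H$ of the set of reachable velocities $u(T)$ is*
$$\{y\in H:\ \|y\|\le e^{-\nu_0\lambda_1T}\|u_0\|\}.$$

*(c) Suppose that $\alpha g$ is a nonzero constant vector, that $[0,\infty)\subset I$, and that $\nu$ is bounded on $[0,\infty)$, as in (1.4). Then the controlled pairs $(u,u(T))$ are dense in $L^2(0,T;H)\times H$.*

**Remark 4.1.** Assertion (c) is false for constant viscosity when $N=3$. Indeed, testing the momentum equation with solenoidal fields orthogonal to $g$ gives an identity that does not involve $\theta$ and is preserved under $L^2$-limits.

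The proof requires several lemmas. The first four concern the linear semigroups only.

Let $\mathcal S$ be the closure of $\{e^{-A_a}:a\text{ a viscosity field}\}$ in the weak operator topology. It is compact and metrizable, and its elements are self-adjoint with $0\le S\le1$. A field is *locally rigid* in an open set if its symmetric gradient vanishes there. It is then an infinitesimal rigid motion on each component.

**Lemma 4.3.** *Let $K\subset\Omega$ be compact, and let $z\in H$ be locally constant in $\mathbb R^N\setminus K$. There is $S\in\mathcal S$ such that $Sz=z$ and every element of the range of $S$ is locally rigid in $\mathbb R^N\setminus K$.*

*Proof.* The field $z$ vanishes near $\partial\Omega$. For large $n$, its mollification $z_n$ at scale $1/n$ belongs to $\mathcal V$ and satisfies $\|\nabla z_n\|\le Cn$. Moreover $\nabla z_n=0$ on $U_n=\{x\in\Omega:\operatorname{dist}(x,K)>1/n\}$.

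Take $a_n=n$ on $U_n$ and $a_n=n^{-3}$ elsewhere, and let $S$ be a limit point of $S_n=e^{-A_{a_n}}$. Since $d_{a_n}(z_n)\le C/n$, (2.2) gives $Sz=z$.

For $y\in H$, (2.2) also gives $\|\mathcal DS_ny\|^2_{L^2(U_n)}\le\|y\|^2/n$. Hence $\mathcal DSy=0$ in $\Omega\setminus K$. Let $\chi$ be smooth, equal to $1$ near $\partial\Omega$ and to $0$ near $K$. By (2.1), $\chi S_ny$ is bounded in $H^1_0$. So the zero extension of $Sy$ is $H^1$ across $\partial\Omega$, and $\mathcal DSy=0$ in $\mathbb R^N\setminus K$. □

The next lemma provides a small joint which couples the blocks that meet along a line. Write $x=(x',x_3)$ with $x'\in\mathbb R^2$, and likewise $z=(z',z^3)$. Let $B_r$ be the ball of radius $r$ about the origin. When $N=2$, everything that refers to the third coordinate is omitted.

**Lemma 4.4.** *Let finitely many rays from the origin, at least two, divide $\mathbb R^2$ into open sectors $\Sigma_i$. Let $z$ be solenoidal and equal to a constant $z_i$ on each wedge $\Sigma_i\times\mathbb R$. There are a bounded solenoidal field $G$ supported in $B_3$ and a closed set $K_G$ with the following properties.*

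*(i) Outside $\overline B_3$, $K_G$ coincides with the walls of the wedges. The field $z+G$ is locally constant off $K_G$.*

*(ii) Let $y\in L^2(B_6)$ be solenoidal and locally rigid off $K_G$. Let $y_i$ be the rigid motion with which it agrees on $(\Sigma_i\times\mathbb R)\cap(B_6\setminus\overline B_3)$. For each point $x=(0,x_3)$ with $|x_3|<1$, there is $c\in\mathbb R$ such that*

$$
(y_i(x)-y_j(x))'=c\,(z_i-z_j)'\qquad\text{for all }i,j.\tag{4.1}
$$

*Proof.* We have $z'=\nabla^\perp\psi$, where $\psi(x')$ is continuous and linear on each sector. Put $\ell(x')=M\max_{1\le l\le3}n_l\cdot x'$, where the unit vectors $n_l$ make angles $2\pi/3$. We choose them so that the three rays where $\nabla\ell$ jumps differ from the given rays. We take $M$ so large that $\psi+\ell\ge|x'|$. Then
$$\Lambda=\{\psi+\ell<1\}$$
is a star-shaped polygon in the unit disc.

Let $\bar z$ be the mean of $z^3$ over $\Lambda$, and put $\varrho=(\bar z-z^3)\mathbf 1_\Lambda$. Since $\varrho$ has zero mean, integration in each variable gives a bounded planar field $G_0$, supported in $[-1,1]^2$, with $\operatorname{div}G_0=\varrho$. Take $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and define
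$$G=\Big(\chi(x_3)\nabla^\perp(1-\ell-\psi)_+-\frac{d\chi}{dx_3}\,G_0,\ \ \chi(x_3)\varrho\Big).$$
This field is solenoidal. In the slab $|x_3|<1$, the field $z+G$ equals $z$ for $x'\notin\Lambda$ and $(-\nabla^\perp\ell,\bar z)$ for $x'\in\Lambda$. It is therefore constant on the prisms over the sets $\Sigma_i\setminus\overline\Lambda$, and over the three pieces of $\Lambda$ where $\ell$ is linear.

Let $K_G$ consist of the lateral walls of these prisms, the boxes $[-1,1]^2\times\{1\le|x_3|\le2\}$, and the walls of the wedges outside the slab. Then (i) holds.

To prove (ii), note that $y$ is rigid on each prism (within $B_6$), and equals $y_i$ on the prism over $\Sigma_i\setminus\overline\Lambda$. Its normal component is continuous across the lateral walls. Fix $x_3\in(-1,1)$. On each planar piece, $y'(\cdot,x_3)$ is a planar rigid motion. Two planar rigid motions whose normal components agree on a segment have the same angular velocity. After subtracting the common rotation about $x'=0$, we obtain a piecewise constant field $Y$ with continuous normal components. It equals $y_i'(0,x_3)$ on $\Sigma_i\setminus\overline\Lambda$.

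The rays of the two families cut $\partial\Lambda$ into segments. On each segment, the jump $[Y]$ across $\partial\Lambda$ is tangential. So is the jump of $(z+G)'$, which is $\nabla^\perp(\psi+\ell)\ne0$. Thus $[Y]=c\,\nabla^\perp(\psi+\ell)$, where $c$ may depend on the segment.

Let $\xi$ be the common endpoint of two segments. The quantity $Y\cdot\xi^\perp$ is continuous across the ray through $\xi$, both inside and outside $\Lambda$. On either segment, by homogeneity,
$$[Y]\cdot\xi^\perp=c\,\nabla(\psi+\ell)\cdot\xi=c\,(\psi+\ell)(\xi)=c .$$
Hence $c$ is the same on all segments, and $Y-c(z+G)'$ has no jump across $\partial\Lambda$. Each ray is an interface on only one side of $\partial\Lambda$, so this field has no jump across the rays either. It is constant, which is (4.1). □

Now triangulate $\mathbb R^N$ by the standard periodic subdivision of a cubic grid of size $\delta$. A *polyhedral field* is a solenoidal field, compactly supported in $\Omega$, which is constant on each simplex. We call the cells of codimension one *faces*, and those of codimension two *hinges*.

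The jump $D_\Gamma$ of a polyhedral field across a face $\Gamma$ is tangent to $\Gamma$. The face is *active* if $D_\Gamma\ne0$. An active face *grips* a hinge $E\subset\Gamma$ if $D_\Gamma$ is not parallel to $E$. When $N=2$, it grips both its endpoints. Two active faces are *linked* if they are joined by a chain of active faces in which consecutive ones grip a common hinge.

**Lemma 4.5.** *The polyhedral fields, with $\delta$ arbitrary, whose active faces are all linked are dense in $H$.*

*Proof.* Let $w\in\mathcal V$. The fluxes of $w$ through the faces of a simplex add up to zero, so there is a unique constant vector with the same fluxes. These vectors define a polyhedral field $z^0$, the interpolant of Raviart and Thomas [18]. It tends to $w$ uniformly as $\delta\to0$.

Fix a connected compact subset of $\Omega$ containing $\operatorname{supp}w$, and let $\mathcal N$ be the set of vertices of the simplices that meet it. The set $\mathcal N$ is connected through edges. For small $\delta$, the closed stars of its points lie in $\Omega$, and they cover $\operatorname{supp}z^0$.

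Let $\phi_q$ be the piecewise affine hat function of a vertex $q$. Consider the polyhedral fields
$$W_q=\nabla^\perp\phi_q\quad(N=2),\qquad W_{qp}=\nabla\phi_q\times\nabla\phi_p\quad(N=3),$$
where $q\in\mathcal N$ and $p$ is adjacent to $q$. The failure of a given face to grip a given hinge is a linear condition on the field. We can therefore add to $z^0$ an arbitrarily small combination of these fields so that every grip occurring for one of them also occurs for the sum $z$. Each active face of $z$ lies in the closed star of some $q\in\mathcal N$.

Let $N=2$. The sides of the boundary polygon of the star of $q$ are active for $W_q$. Every other side in the star has an endpoint on this polygon. The polygons of adjacent vertices meet. Hence all active faces of $z$ are linked.

Let $N=3$, and let $qprs$ be a tetrahedron with $q\in\mathcal N$. In it, $W_{qp}$ is a nonzero multiple of $s-r$. On the other side of the faces $prs$ and $qrs$, $W_{qp}$ vanishes. So $prs$ grips $pr$ and $ps$, and $qrs$ grips $qr$ and $qs$. Permuting $p,r,s$, we see that each face on the boundary of the star of $q$ grips its three edges, so these faces are linked to one another. The faces containing $q$ are also linked to one another.

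It remains to join these two classes. Since $\phi_q$ has a strict maximum at $q$, its gradient jumps across some face $qrs$. Denote by $\pm$ the values on the two sides, and let $W=W_{qr}$. Then
$$(W^+-W^-)\cdot\nabla\phi_q^+=-W^-\cdot(\nabla\phi_q^+-\nabla\phi_q^-)\ne0,$$
because $W^-$ is transversal to the face and the jump of $\nabla\phi_q$ is a nonzero normal vector. On the other hand, $(s-r)\cdot\nabla\phi_q^+=0$. So this face grips $rs$, and all faces of the closed star are linked. The stars of adjacent vertices share faces, which finishes the proof. □

For a unit vector $z\in H$, let $\Pi_zy=(y,z)z$.

**Lemma 4.6.** *For every unit vector $z\in H$ there are viscosity fields $a_n$ such that $e^{-A_{a_n}}\to\Pi_z$ strongly.*

*Proof.* It suffices to show that $\Pi_z\in\mathcal S$. Indeed, if $0\le S_n\le1$ and $S_n\to\Pi_z$ weakly, then $\|S_ny\|^2\le(S_ny,y)\to\|\Pi_zy\|^2$, and the convergence is strong. Since $\mathcal S$ is closed, we may assume that $z$ is as in Lemma 4.5.

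We insert copies of the joint of Lemma 4.4, reduced in size by a factor $\varepsilon$, at the following places:

- at the centre of each hinge of an active face, with the axis along the hinge if $N=3$;
- if $N=3$, also at the centre of each active face $\Gamma$, with the axis along $D_\Gamma$ and with two half-spaces as wedges.

For small $\varepsilon$, the balls of radius $6\varepsilon$ about these points are disjoint and compactly contained in $\Omega$. In each of them the triangulation coincides with the corresponding system of wedges.

Let $z^\varepsilon$ be the sum of $z$ and the fields $G(\cdot/\varepsilon)$, placed in these balls. Then $z^\varepsilon\to z$ in $H$. Let $K_\varepsilon$ consist of the active faces outside the balls and of the copies of $K_G\cap\overline B_6$. Lemma 4.3 gives $S_\varepsilon\in\mathcal S$ with $S_\varepsilon z^\varepsilon=z^\varepsilon$. Let $y$ be in its range.

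A simplex $X$ with the closed balls of radius $3\varepsilon$ removed is connected, so $y$ is a rigid motion $y_X$ there. Let $X,X'$ share a face $\Gamma$, and put $D_\Gamma=z_X-z_{X'}$. If $\Gamma$ is not active, then $y_X=y_{X'}$. If it is active, we claim that

$$
y_X-y_{X'}=c_\Gamma D_\Gamma\quad\text{for some constant }c_\Gamma.\tag{4.2}
$$

For $N=2$ this follows from the continuity of the normal component. For $N=3$, that continuity shows that the relative angular velocity $\varpi$ is normal to $\Gamma$. The joint at the centre of $\Gamma$ shows that $y_X-y_{X'}$ is parallel to $D_\Gamma$ along a segment of direction $D_\Gamma$. Hence $\varpi\times D_\Gamma=0$. Thus $\varpi=0$, and (4.2) follows.

By (4.1), two faces that grip the same hinge have the same $c_\Gamma$. So all $c_\Gamma$ equal one number $c$. The motion $y_X-cz_X$ is then independent of $X$, and it vanishes far from $\Omega$. Hence $y=cz$ outside the balls.

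The measure of the balls tends to zero. Any limit point $S\in\mathcal S$ of $S_\varepsilon$ therefore has range in $\mathbb Rz$ and satisfies $Sz=z$. Being self-adjoint, it equals $\Pi_z$. □

We return to the nonlinear equation. Let $\mathcal T$ be the set of functions in $C_c^\infty(\Omega)$ with values in $I$. By the *velocity driven by* a temperature $\theta$ we mean the strong solution of (2.3) with $a=\nu(\theta)$ and $F=h+\alpha\theta g$. The next lemma is the only place where (1.3) is used.

**Lemma 4.7.** *Let $t_0\in[0,T)$, $y_0\in V$, $\varepsilon>0$, and let $a$ be a viscosity field. There are $\tau\in(0,\varepsilon)$ and $\Theta\in\mathcal T$, with $\tau\|\Theta\|_\infty^2<\varepsilon$, such that the velocity driven by $\Theta$ from $u(t_0)=y_0$ exists on $[t_0,t_0+\tau]$ and*
$$\sup_{0\le s\le1}\|u(t_0+s\tau)-e^{-sA_a}y_0\|_V<\varepsilon .$$

*Proof.* We may take $t_0=0$. Choose $s_n\in I$ with $\nu(s_n)/(1+s_n^2)\to\infty$, and put $\tau_n=\|a\|_\infty/\nu(s_n)$. Then $\tau_n(1+s_n^2)\to0$, and for large $n$ we have $\nu(0)\le a/\tau_n\le\nu(s_n)$.

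Let $\Theta_n^*(x)$ be the first point of the segment from $0$ to $s_n$ at which $\nu=a(x)/\tau_n$. This measurable function is an a.e. limit of functions of $\mathcal T$ with values in the same segment. By Proposition 2.4, we can choose one of them, $\Theta_n$, so that $A_n=A_{\nu(\Theta_n)}$ satisfies

$$
\sup_{0\le s\le1}\|e^{-s\tau_nA_n}y_0-e^{-sA_a}y_0\|_V\le1/n.\tag{4.3}
$$

We now argue as Fujita and Kato [7]. All constants depend only on $\Omega$ and the lower bound $\nu_0$. By (2.2), $\|e^{-tA_n}y\|_V\le Ct^{-1/2}\|y\|$, and hence $\|e^{-tA_n}y\|_3\le Ct^{-1/4}\|y\|$. Duality and composition give
$$\|e^{-tA_n}P\phi\|_V\le Ct^{-3/4}\|\phi\|_{3/2}.$$
Moreover, the solution of $y_t+A_ny=PF$, $y(0)=0$, satisfies $\|y(t)\|_V\le C\|F\|_{L^2(0,t;L^2)}$, as one sees by testing with $y_t$. Since $\|u\cdot\nabla u\|_{3/2}\le C\|u\|_V^2$, Duhamel's formula gives, for $t\le\tau_n$ in the interval of existence,
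$$\|u(t)-e^{-tA_n}y_0\|_V\le C\|h+\alpha\Theta_ng\|_{L^2(0,\tau_n;L^2)}+C\tau_n^{1/4}\sup_{[0,t]}\|u\|_V^2 .$$
The first term tends to zero because $\tau_n(1+s_n^2)\to0$. By (4.3), the linear solution is bounded in $V$ uniformly in $n$. A continuity argument shows that, for large $n$, $u$ exists on $[0,\tau_n]$, and that the left-hand side tends to zero uniformly there. □

**Lemma 4.8.** *Let $t_0\in[0,T)$, $\varepsilon>0$, and $y_0,y_1\in V$ with $\|y_1\|\le\|y_0\|$. There are $\tau\in(0,\varepsilon)$ and a step function $\theta:[t_0,t_0+\tau]\to\mathcal T$ such that the velocity driven by $\theta$ from $y_0$ exists on this interval and*
$$\|u(t_0+\tau)-y_1\|_V<\varepsilon,\qquad\sup_t\|u(t)\|\le\|y_0\|+\varepsilon,\qquad\int_{t_0}^{t_0+\tau}\|\theta\|_\infty^2<\varepsilon .$$

*Proof.* Suppose first that $y_1\ne0$. Divide an arc of a great circle from $y_0/\|y_0\|$ to $y_1/\|y_1\|$, of length at most $\pi$, into $m$ equal parts by points $z_0,\dots,z_m$. Then
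$$\Pi_{z_m}\cdots\Pi_{z_1}y_0=c_m\|y_0\|z_m,\qquad 1\ge c_m\ge\cos^m(\pi/m)\to1 .$$
The norm can then be multiplied by any factor in $[0,1]$, since $\Pi_z\Pi_{\tilde z}z=(z,\tilde z)^2z$. If $y_1=0$, a single projection suffices.

By Lemma 4.6, $y_1$ is therefore a limit in $H$ of finite products $e^{-A_{a_l}}\cdots e^{-A_{a_1}}y_0$. Fix $s>0$ with $\|e^{-sA}y_1-y_1\|_V<\varepsilon/4$. The operator $e^{-sA}$ corresponds to the constant viscosity field $s$, and it is bounded from $H$ to $V$. So a finite product ending with this factor takes $y_0$ to within $\varepsilon/2$ of $y_1$ in $V$.

Apply Lemma 4.7 to each factor in turn, starting from the state actually reached and with a sufficiently small tolerance. The errors remain small, because each factor is a contraction in $H$ and the last one is bounded from $H$ to $V$. □

### 4.1. Proof of Theorem 4.1

By Theorem 3.1, we only have to approximate a given $(w,\vartheta,w_T)\in\mathcal E$. Fix $\eta\in(0,1)$. Put $F=h+\alpha\vartheta g$ and
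$$\mathcal P=(F,w)-\int_\Omega\nu(\vartheta)|\mathcal Dw|^2\in L^1(0,T).$$

*Step 1: amplitude and direction.* By (3.1), $\|w(t)\|$ has a right-continuous representative $r$ on $[0,T)$ such that $r^2/2-\int_0^t\mathcal P$ is nonincreasing, $r(0)\le\|u_0\|$ and $r(T^-)\ge\|w_T\|$. For a nondecreasing $\Phi\in C^1$, mollification in time gives
$$\Phi(r(t)^2/2)-\Phi(r(s)^2/2)\le\int_s^t\Phi'(r^2/2)\,\mathcal P\qquad(s<t).$$
Let $\Phi'(\xi)$ increase to $(2\xi)^{-1/2}\mathbf 1_{\{2\xi>\eta^2\}}$. For $R=(r-\eta)_+$ we obtain $R(t)-R(s)\le\int_s^t\mathbf 1_{\{r>\eta\}}\mathcal P/r$.

Where $r>\eta$, put $e=w/r$ and $\gamma=\int_\Omega\nu(\vartheta)|\mathcal De|^2$. Elsewhere put $\gamma=0$ and $e=\pm\varphi_1$, with the sign chosen so that $(F,e)\ge0$. Let $\beta=(F,e)$. Then $e\in L^2(0,T;V)$, $\|e\|=1$, $\|Re-w\|\le\eta$ a.e., and $\beta,\gamma\in L^1(0,T)$. Since $R\le r$,

$$
R(t)-R(s)\le\int_s^t(\beta-R\gamma)\qquad(0\le s<t<T).\tag{4.4}
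$$

In particular, $R$ has bounded variation.

*Step 2: step functions.* There are step functions $\tilde e$ and $\tilde\vartheta$ on a uniform partition of $[0,T]$, with values in $\{z\in\mathcal V:\|z\|=1\}$ and in $\mathcal T$ respectively, such that

$$
\|R(\tilde e-e)\|_{L^2(Q)}+\|\tilde\vartheta-\vartheta\|_{L^2(Q)}+\int_0^T\zeta\le\eta,\qquad\zeta:=|\tilde\beta-\beta|+R|\tilde\gamma-\gamma|.\tag{4.5}
$$

Here $\tilde\beta=(h+\alpha\tilde\vartheta g,\tilde e)$ and $\tilde\gamma=d_{\nu(\tilde\vartheta)}(\tilde e)$.

To see this, first replace $\vartheta$ by $0$ wherever it lies outside a large compact interval of $I$ containing $0$. The new viscosity is at most $\nu(\vartheta)+\nu(0)$, and $R=0$ where $r\le\eta$. So the error is small by dominated convergence. Then approximate the truncated temperature a.e. by step functions with values in the same compact interval, and approximate $e$ in $L^2(0,T;V)$.

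Choose also $\tilde w_T\in V$ with $\|\tilde w_T-w_T\|\le\eta$.

*Step 3: construction of the velocity.* Let $t_j=j\tau$, with $\tau=T/m$, be a refinement of the partition. Let $e_j$ be the value of $\tilde e$ on $(t_j,t_{j+1})$. In this step and the next, $C$ does not depend on $m$.

Start from $u(0)=u_0$. Once $u(t_j)\in V$ is known, put
$$\rho_j=\min\{\|u(t_j)\|,R(t_j)\}.$$
For $j\le m-2$, let $y_j=\rho_je_j$. For $j=m-1$, let $y_j$ be the radial projection of $\tilde w_T$ onto the ball of radius $\|u(t_j)\|$ in $H$.

Apply Lemma 4.8 with target $y_j$ and tolerance $\tau^3$. It ends at a time $t_j'<t_j+\tau^3$. On $(t_j',t_{j+1})$, use the temperature $\tilde\vartheta$. The $y_j$ are bounded in $V$, and $\tilde\vartheta$ takes finitely many values. By Proposition 2.2, for large $m$ the velocity exists up to $t_{j+1}$, with $\int_{t_j'}^{t_{j+1}}\|u_t\|^2\le C$. Hence

$$
\|u(t)-y_j\|\le C\tau^{1/2}\qquad\text{on }[t_j',t_{j+1}].\tag{4.6}
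$$

We obtain a step function $\theta^\flat:[0,T]\to\mathcal T$ which drives a velocity $u\in W_u$, with $\sup_t\|u\|\le C$ and $\|\theta^\flat-\tilde\vartheta\|^2_{L^2(Q)}\le C\tau^2$.

*Step 4: the energy is sufficient.* Let $j\le m-2$, and test the equation on $(t_j',t_{j+1})$ with $e_j$. Since $e_j\in\mathcal V$, the viscous and convective terms are, after integration by parts, Lipschitz functions of $u$ on bounded sets of $H$. The convective term vanishes at $u=\rho_je_j$. Using (4.6), and $\tilde\beta\in L^2(0,T)$ to bound the integral over $(t_j,t_j')$, we find
$$\|u(t_{j+1})\|\ge(u(t_{j+1}),e_j)\ge\rho_j+\int_{t_j}^{t_{j+1}}(\tilde\beta-\rho_j\tilde\gamma)-C\tau^{3/2}.$$
Let $\delta_j=R(t_j)-\rho_j=(R(t_j)-\|u(t_j)\|)_+$, so that $\delta_0=0$. Comparing with (4.4), and using $\rho_j\le R(t_j)$ and $0\le\tilde\gamma\le C$, we get
$$\delta_{j+1}\le\delta_j+\int_{t_j}^{t_{j+1}}\zeta+C\tau\operatorname*{osc}_{[t_j,t_{j+1}]}R+C\tau^{3/2}.$$
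Summation gives $\delta_j\le\eta+C\tau^{1/2}$ for all $j\le m-1$. Together with (4.5) and (4.6), this yields
$$\limsup_{m\to\infty}\|u-w\|_{L^2(Q)}\le(1+2T^{1/2})\eta,\qquad\limsup_{m\to\infty}\|\theta^\flat-\vartheta\|_{L^2(Q)}\le\eta .$$
Also $\liminf\|u(t_{m-1})\|\ge R(T^-)-\eta\ge\|w_T\|-2\eta$. Therefore $\limsup\|u(T)-w_T\|\le4\eta$.

*Step 5: the heat source.* Fix a large $m$. Let $\theta_n^\flat$ be mollifications in time of $\theta^\flat$, extended by zero. Let $\chi_n(t)\in[0,1]$ be smooth, with $\chi_n(0)=1$ and $\chi_n=0$ for $t\ge1/n$. Using the Dirichlet heat semigroup, put
$$\theta_n=\chi_ne^{kt\Delta}\theta_0+(1-\chi_n)\theta_n^\flat\in W_\theta .$$
These functions take their values in a fixed compact subset of $I$. They are bounded in $L^\infty(0,T;H^2)$ and converge a.e. to $\theta^\flat$. By Proposition 2.3, for large $n$ they drive velocities $u_n\in W_u$, and $u_n\to u$ in $C([0,T];H)$. Finally, set

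$$
v_n=\partial_t\theta_n-k\Delta\theta_n+u_n\cdot\nabla\theta_n-f.\tag{4.7}
$$

We have $\|u_n\cdot\nabla\theta_n\|\le C\|u_n\|_V\|\theta_n\|_{H^2}$ and $\|u_n\cdot\nabla\theta_n\|_{H^1}\le C\|u_n\|_{H^2}\|\theta_n\|_{H^2}$. Thus $v_n\in W_c$, and $(u_n,\theta_n,v_n)$ is admissible. Since $\eta$ is arbitrary, the theorem follows. □

### 4.2. Proof of Corollary 4.2

(a) The set $\mathcal E$ contains $(0,0,0)$, the set $\mathcal R$ is dense in $\mathcal E$, and $J_0$ is continuous on $\mathcal X$. For each admissible triple, $J_\mu$ decreases to $J_0$ as $\mu\to0^+$.

(b) The energy identity gives $\|u(T)\|\le e^{-\nu_0\lambda_1T}\|u_0\|$. Conversely, take $s\in I$, $\vartheta\equiv s$ and $w=\|u_0\|e^{-\nu(s)\lambda_1t}\varphi_1$. Then $(w,\vartheta,w_T)\in\mathcal E$ whenever $\|w_T\|\le e^{-\nu(s)\lambda_1T}\|u_0\|$. Now let $\nu(s)\to\nu_0$.

(c) Fix $w_T\in H$. Consider $w=r(t)e(t)$, where $r\ge0$ is Lipschitz, $r(0)=0$ and $r(T)=\|w_T\|$, and where $e$ is a step function whose values are unit vectors of $\mathcal V$ with $g\cdot e\not\equiv0$. Such fields are dense in $L^2(0,T;H)$. Since $\int_\Omega g\cdot e=0$, the quantity $\int_\Omega(g\cdot e)_+$ has a positive lower bound. Take
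$$\vartheta=L(1+\|h(t)\|)\mathbf 1_{\{g\cdot e>0\}}.$$
The viscosity $\nu(\vartheta)$ is bounded independently of $L$. For large $L$ we therefore have $r'+r\,d_{\nu(\vartheta)}(e)\le(h+\alpha\vartheta g,e)$. Multiplication by $r$ and integration give (3.1). □

## 5. Localized Controls

We now consider bounded viscosity laws, as in [1], and sources supported in a small set. A *weak solution* of (1.1) is a pair in which $\theta\in L^\infty(Q)\cap L^2(0,T;H^1_0)$ solves the heat equation and $u$ is a weak solution of (2.3) with $a=\nu(\theta)$ and $F=h+\alpha\theta g$.

**Theorem 5.1.** *Assume $(H_1)$, $(H_2)$, $(H_4)$ and $(H_5)$, with $I=\mathbb R$ and $\alpha g=0$. Let $w\in L^\infty(0,T;H)\cap L^2(0,T;V)$ and $w_T\in H$ satisfy (3.1) with a constant viscosity $\nu_*>0$. For every $\varepsilon>0$ there is $M>\nu_*$ with the following property.*

*Let $\nu\in C^1(\mathbb R)$ be bounded above and below by positive constants, with range containing $[\nu_*,M]$. Let $\omega\subset\Omega$ be any nonempty open set. Then there are $v\in C_c^\infty((0,T)\times\omega)$ and a weak solution of (1.1) such that*
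$$\|u-w\|_{L^2(Q)}+\|u(T)-w_T\|<\varepsilon .$$

The point is that a small heater can prescribe the temperature in all of $Q$ in the sense of convergence in measure. To prove this we need unique continuation for drifts that are only in the energy class.

**Proposition 5.2.** *Let $O\subset\mathbb R^N$, $N=2$ or $3$, be open and connected, and let $J$ be a bounded open interval. Let $b\in L^2(J;L^6(O))$ be solenoidal, and let $\varphi\in L^\infty(J\times O)\cap L^2(J;H^1(O))$ solve*
$$\varphi_t-k\Delta\varphi+\operatorname{div}(b\varphi)=0 .$$
*If $\varphi=0$ in $J\times\omega$ for a nonempty open set $\omega\subset O$, then $\varphi=0$.*

*Proof.* Rescale time so that $k=1$. By connectedness and translation, it suffices to prove the following: if $B_{3\rho}\subset O$ and $\varphi=0$ in $J\times B_d$ for some $d>0$, then $\varphi=0$ in $J\times B_{\rho/10}$.

Let $t_0$ be a Lebesgue point, in quadratic mean, of $b:J\to L^6(B_{3\rho})$ and of $\varphi:J\to L^2(B_{3\rho})$. We show that $\varphi(t_0)=0$ in $B_{\rho/10}$.

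*Step 1: the weight.* Let $\varepsilon\in(0,1)$, to be fixed later. Choose a bounded field $b_1(x)$ with $\|b(t_0)-b_1\|_6^2<\varepsilon$. Put
$$\beta(t)=\|b(t)\|_6,\qquad n(t)=1+\varepsilon^{-1}\|b(t)-b_1\|_6^2 .$$
Time integrals below are taken over $(t_0-1/\lambda,t_0)$, where $\lambda$ is large depending on $\varepsilon$. The constants $C$ do not depend on $\varepsilon$ or $\lambda$. By the choice of $t_0$, we have $\lambda\int\beta^2\le C$ and $\lambda\int n\le2$. Define
$$m(t)=\lambda^2\int_t^{t_0}e^{-\lambda^2(t'-t)}n(t')\,dt'.$$
Then

$$
-m'=\lambda^2(n-m),\qquad0\le m\le2\lambda,\qquad\lambda\int m\le2.\tag{5.1}
$$

Let $\gamma=\rho^2/16$, and fix $\Sigma\ge4$ with $2\gamma\Sigma\le e^{\Sigma-1}d^2/8$. Write $s=t_0-t=\lambda^{-1}e^{-\sigma}$, for $0\le\sigma\le\Sigma$. Define $q(\sigma)$ by
$$q(0)=0,\qquad q'(0)=\gamma,\qquad q''=\tfrac12\gamma e^{-\Sigma}m .$$
By (5.1), $\gamma\le q'\le2\gamma$. Put
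$$\Phi=q(\sigma)-q(1)-e^\sigma|x|^2/8,\qquad E=e^{\lambda\Phi}.$$
Then $\Phi\le0$ on each of the sets
$$\{\sigma\le1\},\qquad\{|x|\ge\rho\},\qquad\{\sigma\ge\Sigma-1,\ |x|\ge d\},$$
while $\Phi\ge\gamma/2$ for $2\le\sigma\le3$ and $|x|\le\rho/10$. On $B_{3\rho}$ we have $|\nabla E|\le C\lambda E$ and $|E_t|\le C\lambda^2E$.

Take $\chi_1\in C_c^\infty(B_{2\rho})$ equal to $1$ on $B_\rho$, and $\chi_2\in C_c^\infty(0,\Sigma)$ equal to $1$ on $[1,\Sigma-1]$. The function $\phi=\chi_1(x)\chi_2(\sigma)\varphi$ satisfies
$$\phi_t-\Delta\phi+\operatorname{div}(b\phi)=\Gamma,$$
where $\Gamma$ vanishes on $\{\Phi>0\}$. Since $\varphi$ is bounded, $\int\|E\Gamma\|^2\le C\lambda$.

*Step 2: a weighted energy estimate.* Put $Y=\|E\phi\|^2$ and $Z=\|E\nabla\phi\|^2$, and test the equation with $E^2\phi$. Since $\operatorname{div}b=0$, the drift contributes only $\int(b\cdot\nabla E)E\phi^2\,dx$. This is bounded by
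$$C\lambda\beta\|E\phi\|_{12/5}^2\le C\lambda\beta\,Y^{3/4}(Z+\lambda^2Y)^{1/4}.$$
Using Young's inequality and $(\lambda\beta)^{4/3}\le\lambda^2+\lambda\beta^2$, we get
$$Y'+Z\le C_0(\lambda^2+\lambda\beta^2)Y+\|E\Gamma\|^2 .$$
Multiply by $m(t)\exp\big(-C_0\lambda\int_{t_0-1/\lambda}^t\beta^2\big)$. The exponential lies between two positive constants. Integrating by parts and using (5.1), we obtain

$$
\int nY+\lambda^{-2}\int mZ\le C\int mY+C.\tag{5.2}
$$

Let $\psi=\eta_\delta*\phi$ be the spatial mollification at scale $\delta=1/(L\lambda)$, with $L\ge1$. The weight $E$ changes by a bounded factor over distances $\delta$. Hence $\|E(\phi-\psi)\|^2\le C\delta^2Z$, with $C$ independent of $L$. Fix $L$ so large that this error is absorbed in (5.2). Then

$$
\int nY\le C\int m\|E\psi\|^2+C.\tag{5.3}
$$

*Step 3: the Carleman estimate.* Regard $W=E\psi$ as a function of $\xi=x/\sqrt s$ and $\sigma$. A direct computation gives
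$$W_\sigma+(\mathcal H-\lambda q')W=sE(\psi_t-\Delta\psi),\qquad\mathcal H=-\Delta_\xi+\frac{|\xi|^2}{16}-\frac N4 .$$
As in [10, Proposition 3.2], the squared $L^2(d\xi\,d\sigma)$-norm of the left-hand side equals
$$\iint\big(|W_\sigma|^2+|(\mathcal H-\lambda q')W|^2+\lambda q''|W|^2\big)\,d\xi\,d\sigma .$$
Since $s$ is comparable to $1/\lambda$, it follows that

$$
\lambda^3\int m\|E\psi\|^2\le C\int\|E(\psi_t-\Delta\psi)\|^2.\tag{5.4}
$$

Now $\psi_t-\Delta\psi=\eta_\delta*\Gamma-\nabla\eta_\delta*(b\phi)$. Split $b=b_1+(b-b_1)$. Young's convolution inequality, with $\|\nabla\eta_\delta\|_1\le C\lambda$ and $\|\nabla\eta_\delta\|_{6/5}\le C\lambda^{3/2}$, gives
$$\|E(\psi_t-\Delta\psi)\|^2\le C\|E\Gamma\|^2+C\big(\lambda^2\|b_1\|^2_\infty+\lambda^3\|b-b_1\|_6^2\big)Y .$$
Combining this with (5.3) and (5.4), we arrive at
$$\int nY\le C\big(\varepsilon+\lambda^{-1}\|b_1\|_\infty^2\big)\int nY+C .$$
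Fix $\varepsilon$ small. Then $\int Y\le C$ for all large $\lambda$. Hence the mean of $\|\varphi(t)\|^2_{L^2(B_{\rho/10})}$ over the times with $2\le\sigma\le3$ is at most $C\lambda e^{-\gamma\lambda}$. Letting $\lambda\to\infty$ gives $\varphi(t_0)=0$ in $B_{\rho/10}$. □

For $b\in L^2(0,T;V)$ and bounded $v$, let $\theta[b,v]\in L^\infty(Q)\cap L^2(0,T;H_0^1)$ be the solution of
$$\theta_t-k\Delta\theta+b\cdot\nabla\theta=f+v,\qquad\theta(0)=\theta_0 .$$
It is obtained by smoothing $b$, and its $L^\infty$-bound is independent of $b$. Indeed, for solenoidal drifts Nash's argument [15] bounds the propagator from $L^2$ to $L^\infty$ by $C(t-s)^{-N/4}$, which is integrable, and $f\in L^\infty(0,T;L^2)$. The energy estimate gives uniqueness, and also

$$
\|\theta[b,v]-\theta[\tilde b,v]\|_{L^2(Q)}\le C_v\|b-\tilde b\|_{L^2(Q)}.\tag{5.5}
$$

**Lemma 5.3.** *Let $\mathcal K\subset L^2(0,T;V)$ be compact in $L^2(Q)$, let $\Theta\in L^\infty(Q)$, and let $\eta>0$. There are a set $K\subset Q$ with $|Q\setminus K|<\eta$, and a continuous map $b\mapsto v(b)$ from $\mathcal K$ into a finite-dimensional subspace of $C_c^\infty((0,T)\times\omega)$, such that*
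$$\|\theta[b,v(b)]-\Theta\|_{L^1(K)}<\eta\qquad\text{for all }b\in\mathcal K .$$

*Proof.* Shrink slightly the cells of a fine space-time grid. This gives disjoint closed intervals $J_j\subset(0,T)$ and disjoint closed cubes $X_i\subset\Omega$ such that $K=\bigcup_{i,j}J_j\times X_i$ satisfies $|Q\setminus K|<\eta$. The set $O=\Omega\setminus\bigcup X_i$ is connected, and it meets $\omega$ if the grid is fine. By (5.5), the functions $\Theta-\theta[b,0]$ form a compact subset of $L^1(Q)$. We may thus assume that each of them is within $\eta/2$, in $L^1(K)$, of a function that is constant on every box $J_j\times X_i$.

Fix $b$. We claim that the indicator of each box lies in the closure, in $L^1(K)$, of the linear space
$$\{\theta[b,v]-\theta[b,0]:\ v\in C_c^\infty((0,T)\times\omega)\}.$$
Let $F\in L^\infty(K)$ annihilate this space, and extend it by zero. Let $\varphi$ be the bounded solution of
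$$-\varphi_t-k\Delta\varphi-b\cdot\nabla\varphi=F,\qquad\varphi(T)=0,\qquad\varphi|_{\partial\Omega}=0 .$$
By duality, $\varphi=0$ in $(0,T)\times\omega$. Apply Proposition 5.2, with time reversed, in $(0,T)\times O$, and in $J\times\Omega$ for each component $J$ of $(0,T)\setminus\bigcup J_j$. We find that $\varphi=0$ outside $K$. Now test the equation with a function equal to $1$ near one box and to $0$ near the others. It follows that $F$ has zero integral over each box, and the Hahn–Banach theorem proves the claim.

So for each $b$ some control satisfies the required inequality. By (5.5), the same control works in a neighbourhood of $b$. Take a finite cover of $\mathcal K$ by such neighbourhoods, with controls $v_l$ and a subordinate partition of unity $\pi_l$. Since $\theta[b,v]$ is affine in $v$, the map $v(b)=\sum_l\pi_l(b)v_l$ has the stated properties. □

### 5.1. Proof of Theorem 5.1

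Apply Theorem 4.1 to the auxiliary law $\nu_*+s^4$ and the triple $(w,0,w_T)$. We obtain a strong solution $\bar u$ of (2.3), with $F=h$, datum $u_0$ and a bounded viscosity $\bar a\ge\nu_*$, such that
$$\|\bar u-w\|_{L^2(Q)}+\|\bar u(T)-w_T\|<\varepsilon/2 .$$
Put $M=1+\sup\bar a$. Given $\nu$ as in the statement, choose a bounded measurable $\Theta$ with $\nu(\Theta)=\bar a$, as in the proof of Lemma 4.7.

Consider the spectral Galerkin approximations of (2.3), with $F=h$ and datum $u_0$, for all measurable viscosities between $\inf\nu$ and $\sup\nu$. They obey common bounds in $L^\infty(0,T;H)\cap L^2(0,T;V)$, and so do their time derivatives in $L^{4/3}(0,T;V')$. Let $\mathcal K$ be the set of all fields obeying these bounds. It is convex, and it is compact in $L^2(Q)$ by the Aubin–Lions lemma. For $\eta>0$, take $K$ and $v(\cdot)$ from Lemma 5.3.

Map $b\in\mathcal K$ to the $n$-th Galerkin approximation with viscosity $\nu(\theta[b,v(b)])$. By (5.5), this is a continuous map of $\mathcal K$ into itself. Schauder's theorem gives a fixed point $u_n$. Along a subsequence, $u_n\to u\in\mathcal K$ in $L^2(Q)$, and $u_n(t)\rightharpoonup u(t)$ for every $t$. The viscosities converge boundedly a.e. to $\nu(\theta)$, where $\theta=\theta[u,v(u)]$. We can pass to the limit in the equation and, by lower semicontinuity, in the energy inequality. Hence $(u,\theta)$ is a weak solution of (1.1) with control $v(u)$.

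By construction, $\|\theta-\Theta\|_{L^1(K)}<\eta$ and $|Q\setminus K|<\eta$. So $\nu(\theta)\to\bar a$ in measure as $\eta\to0$. Since $\nu$ is bounded, $(\nu(\theta)-\bar a)\mathcal D\bar u\to0$ in $L^2(Q)$. By (2.5), $\sup_t\|u(t)-\bar u(t)\|\to0$, and it suffices to take $\eta$ small. □

## 6. Extensions and Remarks

The thermal conductivity plays no role in Sections 3 and 4 except through Step 5 of the proof of Theorem 4.1. Theorems 3.1 and 4.1 and Corollary 4.2 therefore remain true if $k\Delta\theta$ is replaced by $\operatorname{div}(k(\theta)\nabla\theta)$, with $k\in C^2(I)$ positive. One keeps the same temperatures $\theta_n$, built with any constant conductivity, and modifies (4.7). The new term belongs to $W_c$ for $\theta_n\in W_\theta$. This covers the Dirichlet problem with variable conductivity mentioned at the end of [1], although we do not address its optimality conditions.

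The sources constructed here both heat and cool, and we give no bound on their size. As in [1], the model neglects viscous heating. It would be interesting to find the rate of convergence in Corollary 4.2(a), and the dependence of $M$ on $\varepsilon$ in Theorem 5.1.

In Theorem 5.1, the number $M$ depends on the target and on the accuracy, but not on $\omega$. The theorem provides one weak solution, and we do not claim that it is strong or unique. The temperature is uncontrolled on a set of small measure, which is why buoyancy and unbounded laws are excluded there. Whether a localized source suffices in those two cases remains open.
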